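\documentclass[12pt]{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}

\renewenvironment{proof}{\noindent{\bf Proof.}\ }{\hspace*{\fill}$\Box$\par\vskip 4mm\par}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Nearly Optimal Scheduling of Chains of Tasks on Asymmetric Multiprocessors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the non-preemptive scheduling of chains of tasks on processors of different speeds, with the goal of minimizing the makespan. The best approximation factor known to us for the general problem is $2$. We present the algorithm ``Few-Moves'', which for every $\eps>0$ achieves the factor $1+\eps$ in time $f(\eps)$ times a fixed polynomial of the input size. The number of processors, their speeds, the number of tasks per chain and the task lengths are all arbitrary. Our function $f$ is very large, and no polynomial $f$ is possible unless P${}={}$NP. The algorithm rests on a structural theorem: there is always a schedule within a factor $1+\eps$ of the optimum in which every chain changes processor a number of times that depends only on $\eps$.
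\end{abstract}

\section{Introduction}

Many multiprocessors combine a few fast cores with a larger number of slow ones. When several sequential programs share such a platform, they can take turns on the fast cores. A scheduler must then decide when each program should move, and it can move a program only between two of its tasks.

We consider $m$ processors with arbitrary positive speeds and $n$ tasks with arbitrary positive \textit{lengths}. A task of length $w$ occupies a processor of speed $s$ for time $w/s$, its \textit{duration}, and cannot be interrupted. The dependencies form disjoint \textit{chains}. A task may start only after its predecessor has finished, but it may use a different processor. We write $L_c$ for the total length of chain $c$ and $T_{opt}$ for the optimal makespan. In scheduling theory this problem is denoted $Q|\mathit{chains}|C_{\max}$.

The problem is strongly NP-hard, even for independent tasks on identical processors \cite{GJ78} and even for chains of unit tasks \cite{KPT02}. Chekuri and Bender \cite{CB01} gave a $6$-approximation, which Woeginger \cite{W00} improved to $2$. Chatzigiannakis, Giannoulis and Spirakis \cite{CGS08}, whose paper is our starting point, looked for almost optimal schedules of chains. Their algorithm ``Remnants'' addresses unit tasks on one fast processor and $m-1$ identical slow ones. For independent tasks there is an approximation scheme \cite{HS88}, and even an efficient one \cite{J10}. The closest earlier work is that of Jansen and Solis-Oba \cite{JS10} on approximation schemes for chains. We could not consult its text. To our knowledge its schemes need restrictions, such as a bounded ratio between the speeds, and the factor $2$ has not been improved for the general problem. For arbitrary dependencies the known factors grow with $m$ \cite{CS99,CB01,Li17}.

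The following example shows where the factor $2$ comes from. Take one processor of speed $m$, another $m-1$ of speed $1$, and $m$ chains of length $2m-1$. If the chains consist of unit tasks, each can use the fast processor for one time unit, and the makespan is $m$. If each chain is a single task, or if chains may not move, the makespan is $2m-1$. Thus neither lower bounds that see only the chain lengths nor schedules without moves can give a factor below $2$.

We show that boundedly many moves are enough. A \textit{block} is a set of consecutive tasks of a chain, executed without a break on one processor. A chain is \textit{$\gamma$-buffered} in a schedule if it is divided into blocks, and at least $\gamma$ time passes between the end of each block and the start of the next. We prove that for every $\eps>0$ there is a $\gamma>0$ such that every instance has a schedule of makespan at most $(1+\eps)T_{opt}$ in which all chains are $\gamma T_{opt}$-buffered (Theorem~\ref{thm:structure}). We then compute such a schedule in time $f(\eps)$ times a fixed polynomial (Theorem~\ref{thm:main}). This also supports an assumption of \cite{CGS08}, that the overhead of moving is negligible. Our schedule remains valid if every move delays the moving chain by up to $\gamma T_{opt}$.

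We use several known tools: random delays \cite{LMR94,SSW94}, stretching of time \cite{A99}, gaps in the task sizes found by averaging \cite{SW98}, rounding at a vertex of a polytope \cite{LST90}, and mixed programs with few integer variables \cite{J10}. Random delays work where many processors are shared. Gaps work where the total length is bounded. The difficulty is that a chain may visit both kinds of places, and delaying only some chains makes them collide with the others. The main new step (Section~\ref{sec:unlimited}) delays each chain with a probability chosen so that chains sharing processors are treated almost alike, while the chains left alone have bounded total length.

\section{Plans for Chains on Asymmetric Multiprocessors}
\label{sec:plans}

We assume that $1/\eps$ is an integer larger than a suitable absolute constant, and we put $\eta=\eps^4$. It suffices to prove bounds of the form $1+O(\eps)$. A \textit{constant} is a positive number computable from $\eps$. The notation $O_\eps(\cdot)$ hides such constants, while $O(\cdot)$ hides only absolute ones. Executions are half-open time intervals.

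We scale the speeds so that the largest is $1$, and round them down to the values $s_k=(1+\eps)^{-k}$, $k\ge0$. This costs a factor $1+\eps$. The $m_k$ processors of speed $s_k$ form \textit{class} $k$. Let $h(\sigma)$ be the total speed of all processors of speed at least $\sigma$. A family of time intervals can be assigned to the processors of class $k$ whenever no moment lies in more than $m_k$ of them.

To \textit{pause} for $d$ at time $t$ means to delay by $d$ everything that starts at time $t$ or later. A pause keeps the schedule feasible and shrinks no gap between two executions. Every processor that is not in the middle of an execution at $t$ becomes idle during $[t,t+d)$.

\begin{lemma}\label{lem:discard}{\rm
A set of chains with all $L_c\le\eps$ and $\sum_c L_c/h(L_c/\eps)\le y$ can be scheduled in time $y+\eps$, each chain as a single block.}
\end{lemma}
\begin{proof}
Take the chains by decreasing length. Those before $c$ have total length at most $y\,h(L_c/\eps)$. So some processor of speed at least $L_c/\eps$ is busy for at most $y$, and we append $c$ to it.
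\end{proof}

\begin{lemma}\label{lem:major}{\rm
Let chain $c$ be cut into at most $B$ consecutive parts. The parts can be merged into blocks so that each block contains a \textit{major} part of length $\Lambda\ge(\eta/B)^BL_c$ and has length at most $(1+\eta)\Lambda$.}
\end{lemma}
\begin{proof}
Let $y_i=(\eta/B)^iL_c/B$. Some part has length at least $y_0$, so for some $i<B$ no part has length in $[y_{i+1},y_i)$. Call the parts of length at least $y_i$ major. The others have total length at most $\eta y_i$. Attach each of them to the preceding major part, or to the first major part if none precedes it.
\end{proof}

Let $g,\zeta>0$, with $1/g$ an integer. We divide time into \textit{slots} $[ig,(i+1)g)$, and each slot into \textit{steps} of length $\eta^2g$. A \textit{$(g,\zeta)$-plan} for chain $c$ divides it into blocks of length at least $\zeta L_c$. It gives each block a class, which determines its duration $D$, and a \textit{window} inside $[0,3)$, subject to three rules.
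\begin{itemize}
\item If $D\le\eta g$, the block is \textit{short}. Its window is a slot, and its \textit{weight} is $(1+2\eta)D/g$ rounded up to a power of $1+\eta$. This weight is at most $(1+4\eta)D/g\le2\eta$.
\item Otherwise the block is \textit{long}. Its window is an interval of whole steps, of length at least $D$, and its weight is $1$.
\item Each window starts at least $g$ after the previous one ends.
\end{itemize}
The \textit{load} $\ell(k,t)\in[0,1]$ of the plan is the weight of the block of class $k$ whose window contains $t$, or $0$ if there is none.

A \textit{container} is a time interval assigned to a class. It holds blocks of that class whose window is this interval and whose durations sum to at most its length.

\begin{lemma}\label{lem:pack}{\rm
Suppose some plans have total load at most $z(t)$ on class $k$, where $z$ is integer valued and constant on each slot. Then their blocks of class $k$ fit into containers such that each moment $t$ lies in at most $z(t)$ containers.}
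\end{lemma}
\begin{proof}
Each long block gets its own container. Fix a slot, and let $r$ be the largest number of long blocks whose windows share a moment of it. The short blocks of the slot have total duration at most $(z-r)g/(1+2\eta)\le(z-r)(1-\eta)g$. Each has duration at most $\eta g$, so they fit greedily into $z-r$ containers.
\end{proof}

\begin{lemma}\label{lem:round}{\rm
Consider chains of length at most $a\le1$, each with a probability distribution on $(g,\zeta)$-plans. We can omit chains of total length at most $C\sqrt a$, where $C=C(\eps,g,\zeta)$, and choose for each other chain a plan from its distribution, so that the total load nowhere exceeds the expected total load. For explicitly listed distributions this takes polynomial time.}
\end{lemma}
\begin{proof}
For each $i\ge0$, treat separately the chains with $2^{-i-1}<L_c\le2^{-i}$. Their blocks have duration at most $3$, so they use speeds at least $\zeta2^{-i-1}/3$. Hence their loads are vectors with at most $C'(i+1)$ coordinates, one per class and step, where $C'=C'(\eps,g,\zeta)$.

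Consider the polytope of all distributions on the given plans that have the same expected total load. It is defined by nonnegativity, one equation per chain and $C'(i+1)$ further equations. At a vertex, at most $C'(i+1)$ chains use more than one plan, and we omit these. The sum of $C'(i+1)2^{-i}$ over all $i$ with $2^{-i-1}<a$ is at most $C\sqrt a$.
\end{proof}

\subsection{A randomized plan of small expected load}

The \textit{frame} of a task of duration $d$ is its execution together with a \textit{margin} of length $\eps d$ on each side. A schedule is \textit{padded} if the frames on each processor are disjoint, and so are the frames in each chain. We count the frames in its makespan. Any schedule can be padded by stretching time by $1+2\eps$ and centering each task in its stretched interval. This shrinks no gap.

Fix a padded schedule and a number $\rho\le\eps$ with $1/\rho$ an integer. Let $\delta=\eps^2\rho$, and let $g$ divide $\delta$. The \textit{horizon} of the slot $I=[t_0,t_0+g)$ is
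$$V=[t_0-\rho-\delta,\ t_0+\delta)\supseteq I .$$
A \textit{cell} is a pair $x=(k,I)$. A task on a processor of class $k$ \textit{locks} that processor in $x$ if its frame contains $V$. We then also say that its chain locks the processor. The other processors of class $k$ are \textit{open} in $x$, and $n_x$ is their number. A task \textit{touches} $x$ if it runs on an open processor at some moment of $V$. A task that runs on class $k$ during $V$ either locks its processor or touches $x$.

Let $u_c(x)$ be the fraction of $V$ during which chain $c$ runs on open processors of $x$. If a task touches $x$, one of its margins lies entirely in $V$. Thus an open processor is busy for at most $|V|/(1+\eps)$ during $V$, and
\begin{equation}\label{eq:slack}
\sum_c u_c(x)\le\frac{n_x}{1+\eps}.
\end{equation}

\begin{lemma}\label{lem:smooth}{\rm
There are $g$ and $\zeta$, depending only on $\eps$ and $\rho$, with the following property. Take a padded schedule of makespan $T\le2$, a chain $c$ and a set $X$ of cells. Suppose the tasks of $c$ that touch $X$ have total length at most $\zeta L_c$. Then $c$ has a random $(g,\zeta)$-plan, with windows ending by $T+O(\eps)$, such that for every cell $x=(k,I)$ in which $c$ locks no processor and every $t\in I$,
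$$\E\,\ell(k,t)\le(1+3\eps^2)\,u_c(x),\qquad\mbox{and}\qquad \ell(k,t)=0\ \mbox{ if } x\in X .$$}
\end{lemma}
\begin{proof}
Put $\tau=\eta^3\delta^2$, $B=4/\tau$, $g=\delta/(20B)$ and $\zeta=(\eta/B)^{B+1}$. Let $d_j$ be the duration of task $j$ in the given schedule.

\textit{Blocks and classes.} We cut $c$ into at most $B$ parts. A task with a multiple of $\tau$ strictly inside its execution is a part by itself, called a \textit{single}. The remaining tasks inside one interval $[i\tau,(i+1)\tau]$ form a part called a \textit{group}. Lemma~\ref{lem:major} merges the parts into blocks.

Consider a block whose major part has length $\Lambda$. A task of this part is \textit{eligible} if it touches no cell of $X$ and, in the case of a group, runs at speed at least $\eta\Lambda/\tau$. Since $\zeta L_c\le\eta\Lambda$, the ineligible tasks have total length at most $2\eta\Lambda$. Independently for each block, choose an eligible task as its \textit{host}, with probability proportional to length. The block gets the class of its host. If $D(j)$ is the duration of the block with host $j$, then
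\begin{equation}\label{eq:host}
\Pr[j\mbox{ is the host}]\cdot D(j)\le\frac{1+\eta}{1-2\eta}\,d_j\le(1+4\eta)d_j .
\end{equation}
Also $D(j)\le(1+\eta)d_j$ for a single, and $D(j)\le2\tau/\eta$ for a group.

\textit{Start times.} Let the $i$-th major part start at time $b_i$, and let $D_i$ be the duration of its block. Define $S_1=b_1$ and $S_{i+1}=\max(b_{i+1},S_i+D_i+3g)$. By (\ref{eq:host}) and padding, $\E D_i\le b_{i+1}-b_i$ and $\sum_i\E D_i\le2$. Unrolling the recursion gives
$$0\le S_i-b_i\le3gB+2\max_r\Big|\sum_{q\le r}(D_q-\E D_q)\Big| .$$
Only groups contribute randomness, so the variances sum to at most $4\tau/\eta=4\eta^2\delta^2$. By Kolmogorov's inequality, the maximum exceeds $\delta/8$ with probability at most $256\eta^2\le\eta$. We condition on this not happening. Then $0\le S_i-b_i\le\delta/2$ for all $i$, and the left side of (\ref{eq:host}) is at most $(1+6\eta)d_j$.

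\textit{Windows.} Draw one delay $\xi$ uniformly from $[0,\rho]$. A short block gets the slot containing $S_i+\xi$. A long block gets the steps that meet $[S_i+\xi,S_i+\xi+D_i)$. Consecutive windows are at least $g$ apart, and all end by $T+O(\eps)$.

\textit{Load.} Fix $x=(k,I)$ and $t\in I$ as in the statement, and fix all hosts. Consider a block of class $k$ with start time $S$ and duration $D$. Let its host $j$ have execution $E_j$.

Suppose first that $d_j\ge3\rho/\eps$, so $j$ is a single. If the window contained $t$, then $V$ would lie within distance $2\rho+\eta d_j\le\eps d_j$ of $E_j$, and $j$ would lock its processor in $x$. So this block contributes nothing.

Now let $d_j<3\rho/\eps$, and put $E'=[S-\eta^2g,\,S+D+\eta^2g]$. Each endpoint of $E'$ is within $\delta-2g$ of the corresponding endpoint of $E_j$. Indeed, the distance is at most $\delta/2+g+3\eps\delta$ for a single, and at most $\delta/2+g+3\tau/\eta$ for a group. We claim that the contribution of the block to $\ell(k,t)$, averaged over $\xi$, is at most
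\begin{equation}\label{eq:contribution}
(1+4\eta)\,\frac{D}{d_j}\cdot\frac{|E_j\cap V|}{\rho}.
\end{equation}
\begin{itemize}
\item A long block contributes only if $t-\xi\in E'$, which has probability $|E'\cap[t-\rho,t]|/\rho$. The increasing affine map from $E'$ onto $E_j$ moves each point by at most $\delta-2g$, so it sends $E'\cap[t-\rho,t]$ into $V$. Since $|E'|\le(1+2\eta)D$, the claim follows.
\item A short block contributes only if $S+\xi\in I$. This has probability at most $g/\rho$ and forces $E_j\subseteq V$. The weight is at most $(1+4\eta)D/g$, so the claim follows again.
\end{itemize}
The bound (\ref{eq:contribution}) is zero unless $j$ touches $x$. No host touches $X$, so after dropping plans of probability zero we have $\ell(k,t)=0$ for $x\in X$. Averaging over the hosts gives
$$\E\,\ell(k,t)\le(1+4\eta)(1+6\eta)\,\frac{|V|}{\rho}\,u_c(x)\le(1+3\eps^2)\,u_c(x).$$
\end{proof}

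\section{Multiprocessor Systems of Unlimited Asymmetry}
\label{sec:unlimited}

We now simplify all chains except for a set of bounded total length. Scale the lengths so that the optimal makespan is $1$, and pad an optimal schedule. Each processor and each chain is still busy for at most one time unit.

In this section $\rho=\eps$, and $g,\zeta$ come from Lemma~\ref{lem:smooth}. We consider the $H=3/g$ cells of each class whose slots lie in $[0,3)$. The \textit{capacity} of a cell $x$ of class $k$ is $n_xs_k$. We repeatedly use two facts.
\begin{itemize}
\item The tasks that touch a set of cells have total length at most its total capacity.
\item The tasks of one chain that run at speeds at most $\sigma$ have total length at most $\sigma$.
\end{itemize}

Each chain $c$ will be taken out of the schedule with some probability $\pi_c$. We will designate some cells as \textit{rich}, and give each rich cell $x$ a number $\pi_x\in(0,1]$, roughly the fraction of its open processors that become free. Given these choices, let $X_c$ consist of all cells that are not rich, together with the rich cells for which $\pi_c>(1+\eps^2)\pi_x$. A chain $c$ is \textit{bad} if $\pi_c>0$ and its tasks that touch $X_c$ have total length more than $\zeta L_c$.

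\begin{lemma}\label{lem:select}{\rm
For every constant $A\ge1$ there is a constant $W$ such that these choices can be made with the following properties.
\begin{itemize}
\item[(a)] The chains with $\pi_c<1$ have total length at most $W$.
\item[(b)] Bad chains have $L_c\le\eps$, and $\sum_{c\ \mathrm{bad}}\pi_cL_c/h(L_c/\eps)\le\eps$.
\item[(c)] Every rich cell $x$ of class $k$ has $n_x\ge A(k+1)$ and $\pi_xn_x\ge\sqrt{n_x}$. Moreover, at most $\eps^2n_x$ chains have $\pi_c<(1-3\eps^2)\pi_x$.
\end{itemize}}
\end{lemma}
\begin{proof}
We will choose a large constant $G$ and then a much larger constant $R$. In this proof, the constants hidden in $O_\eps$ depend on neither of them. Let $J$ be the least integer with $(1+\eps^2)^J\ge R^3$, so $J=O_\eps(\log R)$.

If the total speed is less than $R^{J+1}$, so is the total length. We then take all $\pi_c=0$ and no rich cells. Otherwise, for $0\le i\le J+1$, let $\sigma_i$ be the largest speed with $h(\sigma_i)\ge R^i$. Then $\sigma_0=1$, and the processors strictly faster than $\sigma_i$ have total speed less than $R^i$. We will use that $\sum_k(k+1)s_k=O_\eps(1)$ and $\sum_{s_k\le\sigma}s_k=O_\eps(\sigma)$. There are two cases.

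\medskip
\noindent(1) \textit{The total speed jumps: $\sigma_{i+1}\ge\eps\zeta\sigma_i/2$ for some $i\le J$.}

Put $\sigma=\sigma_{i+1}$. The \textit{band} consists of the cells with speed in $[\eps\zeta\sigma/2,\sigma_i]$. It has at most $N_0=O_\eps(1)$ cells. So there is a number $\theta=R^iG^r$, with $0\le r\le N_0$, such that no cell of the band has capacity in $(\theta,G\theta]$. We require $R\ge G^{N_0+1}$, which gives $h(\sigma)\ge G\theta$.

Let $X_0$ consist of the cells faster than $\sigma_i$ and the cells of the band with capacity at most $\theta$. Its capacity is at most $(H+N_0)\theta$. Put $\pi_c=0$ if $L_c>\eps\sigma$ and the tasks of $c$ that touch $X_0$ have total length more than $\zeta L_c/2$. Put $\pi_c=1$ otherwise. The chains with $\pi_c=0$ have total length $O_\eps(\theta)$, which proves (a). Their number is $U=O_\eps(\theta/\sigma)$.

A cell $x\notin X_0$ of class $k$ is rich, with $\pi_x=1$, if $n_x\ge A(k+1)+U/\eps^2$. This gives (c). Moreover,
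$$\sum_{s_k\le\sigma_i}s_k\big(A(k+1)+U/\eps^2\big)=O_\eps(1+U\sigma_i)=O_\eps(\theta).$$
Hence the cells that are not rich have total capacity $O_\eps(\theta)$. For large $G$ it also follows that every cell of the band outside $X_0$ is rich, because its capacity exceeds $G\theta$.

A chain with $L_c>\eps\sigma$ executes at most $\zeta L_c/2$ at speeds below the band, so it is not bad. The bad chains therefore have $L_c\le\eps\sigma$ and $h(L_c/\eps)\ge G\theta$. Their total length is $O_\eps(\theta)$, so (b) holds for large $G$.

\medskip
\noindent(2) \textit{The total speed grows gradually: $\sigma_{i+1}<\eps\zeta\sigma_i/2$ for all $i\le J$.}

The \textit{level} of a cell of class $k$ is the largest $i\le J$ with $s_k\le\sigma_i$. The level of a chain is the largest $i\le J$ with $L_c\le\eps\sigma_i$, or $0$ if there is none. For $i<J$, a chain of level at most $i$ has $L_c>\eps\sigma_{i+1}>2\sigma_{i+2}$. At least half of it runs at speeds above $\sigma_{i+2}$, so
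\begin{equation}\label{eq:levels}
\sum_{c\ \mathrm{of\ level}\ \le i}L_c\le2R^{i+2}.
\end{equation}
Chains of level $0$ get $\pi_c=0$. Chains and rich cells of level $i\ge1$ get the value $(1+\eps^2)^{i-J}$. This value is always at least $R^{-3}$, it is at most $2R^{-3}$ for $i\le6$, and it equals $1$ for $i=J$. So (\ref{eq:levels}) proves (a).

For $i\ge4$, let $U_i$ be the number of chains of level at most $i-4$. By (\ref{eq:levels}), $U_i\le2R^{i-2}/(\eps\sigma_i)$. A cell $x$ of class $k$ and level $i$ is rich if
$$i\ge4\qquad\mbox{and}\qquad n_x\ge AR^6(k+1)+U_i/\eps^2 .$$
This gives (c), since chains of level at least $i-3$ have $\pi_c\ge(1-3\eps^2)\pi_x$. The cells of level $i\ge4$ that are not rich have total capacity $O_\eps(R^6+U_i\sigma_i)=O_\eps(R^6+R^{i-2})$.

It remains to prove (b). A chain of level $j\ge1$ has $L_c\le\eps$ and $h(L_c/\eps)\ge R^j$. By (\ref{eq:levels}), each level $j\le6$ contributes at most $4/R$ to the sum. For a chain of level $j\ge7$, every cell of $X_c$ is of one of three kinds.
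\begin{itemize}
\item Its level is at most $j-2$. These cells have total capacity at most $HR^{j-1}$.
\item Its level is $j-1$, $j$ or $j+1$, and it is not rich. These cells have total capacity $O_\eps(R^{j-1})$.
\item Its level is at least $j+2$. If such cells exist, the tasks of $c$ that touch them have total length at most $\sigma_{j+2}<\zeta L_c/2$.
\end{itemize}
So in a bad chain of level $j$, tasks of total length more than $\zeta L_c/2$ touch cells of the first two kinds. These chains have total length $O_\eps(R^{j-1})$ and contribute $O_\eps(1/R)$. The whole sum is $O_\eps((\log R)/R)$, which is at most $\eps$ for large $R$.
\end{proof}

\begin{lemma}\label{lem:reduce}{\rm
There is a constant $W$ such that the chains can be divided into \textit{discarded}, \textit{planned} and \textit{kept} chains with the following properties.
\begin{itemize}
\item The discarded chains can be scheduled by themselves in time $3\eps$, each as a single block.
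\item The kept chains have total length at most $W$.
\item The planned and kept chains have a schedule of makespan $1+O(\eps)$. In it, the blocks of planned chains lie in containers of length at least $\eta^2g$, and the containers of consecutive blocks are at least $g$ apart.
\end{itemize}}
\end{lemma}
\begin{proof}
Let $q(\nu)=\exp(-\eps^2\sqrt\nu/200)$. Choose a constant $A\ge64/\eps^2$ so large that
$$H\sum_{k\ge0}\ \sup_{\nu\ge A(k+1)}\nu\,q(\nu)\le\eta^2/10 ,$$
and apply Lemma~\ref{lem:select}. Then $\sum_{x\ \mathrm{rich}}n_xq(n_x)\le\eta^2/10$.

Select each chain $c$ independently with probability $\pi_c$. A selected chain is discarded if it is bad. Otherwise it is planned, and it receives an independent plan from Lemma~\ref{lem:smooth} with $X=X_c$. The chains not selected are kept, for now at their old times. By (a) their total length is at most $W$.

For a cell $x=(k,I)$ and $t\in I$, let $Y_x(t)$ be the total load at $(k,t)$ of the planned chains that lock no processor in $x$. If $x$ is not rich, then $Y_x(t)=0$, and we put $z_x=0$.

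If $x$ is rich, put $\mu=\pi_xn_x$ and $z_x=\lfloor(1-\eps/2)\mu\rfloor$. Only chains with $\pi_c\le(1+\eps^2)\pi_x$ contribute to $Y_x(t)$, so (\ref{eq:slack}) gives
$$\E\,Y_x(t)\le\frac{(1+\eps^2)(1+3\eps^2)}{1+\eps}\,\mu\le(1-3\eps/4)\mu .$$
Let $F_x(t)$ be the number of open processors of $x$ that do not run a kept chain at time $t$. Different processors run different chains at time $t$, so (c) gives
$$\E\,F_x(t)\ge(1-\eps^2)(1-3\eps^2)\mu\ge(1-\eps/4)\mu .$$
Both quantities are sums of independent variables in $[0,1]$, and $\mu\ge\sqrt{n_x}\ge8/\eps$. By the Chernoff bounds, each of the events $Y_x(t)>z_x$ and $F_x(t)\le z_x$ has probability at most $q(n_x)$.

We \textit{evict} a task of a kept chain if it starts on an open processor of a rich cell $x=(k,I)$, at a time $t\in I$ with $F_x(t)\le z_x$. The expected total duration of the evicted tasks is at most $\sum_{x\ \mathrm{rich}}n_xq(n_x)\le\eps/10$. Consider the following four statements.
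\begin{itemize}
\item[(i)] $Y_x(t)\le z_x$ in each of the $\eta^{-2}$ steps of every rich cell.
\item[(ii)] $F_x(t)>z_x$ at the first moment of every rich cell.
\item[(iii)] The evicted tasks have total duration at most $\eps$.
\item[(iv)] The discarded chains satisfy $\sum_cL_c/h(L_c/\eps)\le2\eps$.
\end{itemize}
By the union bound and Markov's inequality, each of the first three fails with probability at most $1/10$. By (b), the last fails with probability at most $1/2$. Fix an outcome in which all four hold. Lemma~\ref{lem:discard} then schedules the discarded chains.

By (i) and Lemma~\ref{lem:pack}, the planned blocks fit into containers. At each moment of a cell $x$, their number is at most $z_x$ plus the number of processors locked by planned chains. Next, count the kept tasks that are not evicted and that run on open processors of $x$. The count is always at most $n_x$. In a rich cell it is at most $n_x-z_x-1$. Indeed, this holds at the first moment by (ii), and later the count increases only when a task that is not evicted starts, which requires $F_x(t)>z_x$.

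A locked processor runs only the task that locks it. So the containers and the remaining kept tasks need at most $m_k$ processors of class $k$ at any moment, and at most $m_k-1$ in a rich cell. We assign them to processors accordingly.

Finally, take the evicted tasks from the latest to the earliest. At the start time of each, some processor of its class is idle. We pause at that time for the duration of the task and run the task on that processor. By (iii) this adds at most $\eps$.
\end{proof}

\section{Programs of Limited Total Length}
\label{sec:limited}

We continue with the kept chains. From now on a container is treated as an indivisible task that must stay in its class.

\begin{lemma}\label{lem:bounded}{\rm
Let $W$ and $\beta_0$ be constants, with $1/\beta_0$ an integer. Consider a schedule of makespan $1+O(\eps)$ that consists of containers of length at least $\beta_0$ and of chains of total length at most $W$. It can be changed into a schedule of makespan $1+O(\eps)$ in which these chains are $\gamma$-buffered, for a constant $\gamma$, and no gap between two containers has shrunk.}
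\end{lemma}
\begin{proof}
We first assume that every chain is either \textit{large}, with $L_c>a$, or \textit{tiny}, with $L_c\le a'$. Here $a\le1$ is a given constant, and $a'=a'(a)<a$ is a constant specified below. There are at most $N=\lceil W/a\rceil$ large chains.

\medskip
\noindent(1) \textit{Large chains leave the slow processors.} Let $v_0=a/4$ and $v_{i+1}=\eps v_i/(2N)$. The large chains run for at most $2N$ time in total. So for some $i<2N/\eps$ they spend at most $\eps$ time at speeds in $[v_{i+1},v_i)$. Put $\sigma=v_i$. Call a class \textit{fast} if its speed is at least $\sigma$, and \textit{slow} otherwise.

The tasks of large chains on slow classes have total length at most $2\eps\sigma<a$. In particular, each large chain has a task on a fast class. Move each maximal sequence of its slow tasks to the processor of an adjacent fast task of the chain, by pausing immediately before or after that task. This costs at most $2\eps$. Then pad the schedule. Let $K$ be the number of fast classes, and put $Q=(K+1)^N$.

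\medskip
\noindent(2) \textit{A gap in the task lengths.} Given $\beta\le\beta_0$ with $1/\beta$ an integer, put $\rho=\eps\beta/4$. Take $g,\zeta$ from Lemma~\ref{lem:smooth} for this $\rho$, and put $M=4NQ/g$. Let $\beta'$ be the largest reciprocal of an integer that is at most $\min(\beta/2,\eps\sigma/M)$. Start from $\beta_0$ and iterate $\beta\mapsto\beta'$. Within $\lceil W/(\eps\sigma)\rceil$ rounds we find a $\beta$ such that the tasks of large chains with lengths in $[\beta',\beta)$ have total length at most $\eps\sigma$. We fix this $\beta$ and the corresponding parameters.

The containers and the tasks of large chains of length at least $\beta$ are \textit{fixed}, and they stay at their times. The other tasks of large chains are \textit{loose}. A fixed item has margins of length at least $4\rho$, while horizons have length at most $2\rho$. So if it runs during the horizon of a cell, it locks its processor there. A processor is \textit{available} in a cell if no fixed item locks it.

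We choose $a'$ so small that
\begin{equation}\label{eq:tiny}
C\sqrt{a'}\le\eps\qquad\mbox{and}\qquad\frac{a'}{\sigma}\le\frac{\eta g}{Q(N+1)},
\end{equation}
with $C$ as in Lemma~\ref{lem:round}. We require this for all of the finitely many possible outcomes of steps (1) and (2). Thus $a'$ does not depend on the instance.

\medskip
\noindent(3) \textit{Plans for the tiny chains.} Apply Lemma~\ref{lem:smooth} with $X=\emptyset$ to every tiny chain, and then apply Lemma~\ref{lem:round}. The omitted chains have total length at most $\eps$, and they will run at the end on a processor of speed $1$. The load of the others in a cell $x$ is at most the number of processors locked by tiny chains, plus
$$(1+3\eps^2)\sum_{c\ \mathrm{tiny}}u_c(x).$$
By (\ref{eq:slack}) this total is at most the number of available processors. So on slow classes, Lemma~\ref{lem:pack} places the blocks of tiny chains alongside the fixed items. On fast classes, (\ref{eq:tiny}) shows that tiny chains lock no processor and that all their blocks are short.

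\medskip
\noindent(4) \textit{Sharing the fast processors.} The \textit{state} at a moment records, for every large chain, the class on which it runs a loose task, if any. There are at most $Q$ states. Divide each slot $I$ of $[-1,3)$ into one interval per state, with lengths proportional to the time spent in these states during the horizon $V$ of $I$.

In each such interval, give every chain that runs in its state an available processor of the recorded class. There are enough of them, because at some moment of $V$ these chains occupy distinct available processors. We call each such allocation a \textit{piece}. There are at most $M$ pieces.

A cell $x$ of a fast class has at most $n_x+N$ available processors: the open ones and those locked by loose tasks. The pieces leave free time at least $g\,(n_x-\sum_{c\ \mathrm{large}}u_c(x))$ on them, in at most $Q(n_x+N)$ intervals. If $n_x=0$, the cell has no blocks of tiny chains. Otherwise, by (\ref{eq:slack}), the free time exceeds the total duration of these blocks by at least
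$$gn_x\Big(1-\frac{1+3\eps^2}{1+\eps}\Big)\ge\frac{\eps gn_x}{2}.$$
We pack the blocks greedily into the free intervals. If one did not fit, the unused time would be less than $Q(n_x+N)a'/\sigma\le\eta gn_x$, a contradiction. So the tiny chains are now scheduled and are $g$-buffered.

\medskip
\noindent(5) \textit{Filling the pieces.} A \textit{run} is a maximal sequence of consecutive loose tasks of a chain. Because of the margins of fixed tasks, no horizon meets two runs of the same chain, so each piece comes from one run. For the same reason, the pieces of a run lie between the fixed tasks that precede and follow it. Every moment belongs to exactly $|V|/g$ horizons, and each horizon was scaled by $g/|V|$. Hence the pieces of a run can process exactly its length.

Imagine executing the run preemptively in its pieces, and assign each task to the piece in which it would start. The tasks assigned to a piece form a block, which exceeds the piece by at most its last task. We pause at the end of the piece until the block is finished. By step (2), these pauses total at most $(M\beta'+\eps\sigma)/\sigma\le2\eps$.

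The large chains now consist of at most $M+W/\beta$ blocks, counting each fixed task as a block. We pause for $\eps/(M+W/\beta)$ at the end of each of them, which makes the large chains buffered. Pieces may start before time $0$, but not before $-\rho$, so we delay the whole schedule by $\rho$. Containers have been moved only by padding and pauses, so no gap between them has shrunk.

\medskip
It remains to remove the initial assumption. Let $a_0=1$ and $a_{i+1}=a'(a_i)$. For some $i<\lceil W/\eps\rceil$, the chains with lengths in $(a_{i+1},a_i]$ have total length at most $\eps$. We run them at the end on a processor of speed $1$, and apply the argument above with $a=a_i$. Every parameter was taken from a finite list that does not depend on the instance. We let $\gamma$ be the smallest buffer that can result.
\end{proof}

\begin{theorem}\label{thm:structure}{\rm
For every $\eps>0$ there is a $\gamma>0$, computable from $\eps$, with the following property. Every set of chains, on processors of any speeds, has a non-preemptive schedule of makespan at most $(1+\eps)T_{opt}$ in which all chains are $\gamma T_{opt}$-buffered. In particular, each chain changes processor at most $(1+\eps)/\gamma$ times.}
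\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:reduce}, then apply Lemma~\ref{lem:bounded} to the containers and the kept chains, and append the discarded chains. The planned chains remain buffered, because gaps between containers do not shrink. With the true speeds, blocks only finish earlier. The makespan is $(1+O(\eps))T_{opt}$, and we rescale $\eps$.
\end{proof}

\section{Time Efficient Scheduling of Chains}
\label{sec:algorithm}

We now turn Theorem~\ref{thm:structure} into an algorithm. We start by showing that one pair $(g,\zeta)$ serves all chains.

\begin{lemma}\label{lem:grid}{\rm
There are constants $g,\zeta$ and an absolute constant $C_0$ with the following property. If a schedule of makespan at most $1$ exists, then the chains have $(g,\zeta)$-plans with windows ending by $1+C_0\eps$ and total load at most $m_k$ on every class $k$.}
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:structure}, and by stretching time if the optimum is below $1$, there is a schedule of makespan $1+O(\eps)$ in which all chains are $\gamma$-buffered. We may assume that $\gamma\le\eps$ and that $1/\gamma$ is an integer. Each chain has at most $B=2/\gamma+1$ blocks. Merge them by Lemma~\ref{lem:major}, put each merged block in the place of its major part, and stretch time by $1+\eta$. The chains are still $\gamma$-buffered, and every block has length at least $\zeta L_c$, where $\zeta=(\eta/B)^B$.

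Put $\omega=\gamma/8$ and $g=\eps\omega$. On each processor we form \textit{batches} greedily. If the first remaining block starts at time $t$, its batch consists of all blocks that start in $[t,t+\omega)$. If their total duration is $D^*$, the next batch starts at a time $t'\ge t+\max(\omega,D^*)$.

We lay out the batch from the first slot boundary at or after $(1+3\eps)t$. The short blocks come first, in consecutive slots. We open a new slot whenever the total weight in the current one would exceed $1$. Each of these slots but the last has weight more than $1-2\eta$, and so holds duration at least $g/(1+\eps)$. The long blocks follow in their old order, each on as few steps as possible. The batch ends at most
$$(1+\eps)D^*+2g\le(1+3\eps)(t'-t)$$
after time $(1+3\eps)t$. So batches do not overlap, and each processor contributes load at most $1$ at every moment.

The blocks of a batch other than its originally last one have total duration less than $\omega$. Hence a block that ran in $[b,b+D)$ gets a window inside
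$$[(1+3\eps)b-2\omega,\ (1+3\eps)(b+D)+2\omega].$$
Consecutive windows of a chain are therefore at least $\gamma-4\omega\ge g$ apart, and all windows end by $1+O(\eps)$.
\end{proof}

\subsection{A mixed integer approach for a schedule of nearly optimal makespan}

Fix $g,\zeta,C_0$ as in Lemma~\ref{lem:grid}, and a constant $a\le1$ with $C\sqrt a\le\eps$ in Lemma~\ref{lem:round}. Let $T\ge\max_cL_c$ be a trial value for the makespan, and divide all lengths by $T$. We set aside the chains with $L_c\le\eps/n$, whose total length is at most $\eps$.

For every other chain $c$, let $\mathcal P_c$ be the set of load vectors of its $(g,\zeta)$-plans with windows ending by $1+C_0\eps$. If $L_c>a$, we call $\mathcal P_c$ the \textit{type} of $c$. Let $r_{\mathcal P}$ be the number of chains of type $\mathcal P$. We use an integer variable $y_{\mathcal P,\ell}\ge0$ for each type $\mathcal P$ and each $\ell\in\mathcal P$. We use a real variable $x_{c,\ell}\ge0$ for each remaining chain $c$ with $L_c\le a$ and each $\ell\in\mathcal P_c$. The program \textbf{MIP} asks for a solution of
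\begin{align*}
\sum_{\ell}y_{\mathcal P,\ell}&=r_{\mathcal P}&&\mbox{for every type }\mathcal P,\\
\sum_{\ell}x_{c,\ell}&=1&&\mbox{for every $c$ with }\eps/n<L_c\le a,\\
\sum_{\mathcal P,\ell}y_{\mathcal P,\ell}\,\ell(k,t)+\sum_{c,\ell}x_{c,\ell}\,\ell(k,t)&\le m_k&&\mbox{for every class $k$ and step $t$.}
\end{align*}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm ``Few-Moves''}\\
\textbf{Input:} chains of tasks, processor speeds, $\eps$\\
\textbf{Output:} a non-preemptive schedule
\begin{enumerate}
\item Scale and round the speeds, and set $T\leftarrow\max_cL_c$.
\item While MIP is infeasible for $T$, set $T\leftarrow(1+\eps)T$.
\item Give plans to the chains with $L_c>a$ according to $y$.
\item Round $x$ by Lemma~\ref{lem:round}.
\item Pack all plans by Lemma~\ref{lem:pack}, and assign the containers to processors.
\item Append the chains that were set aside or omitted to a fastest processor.
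\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:main}{\rm
For every $\eps>0$ there are $f(\eps)$ and $\gamma>0$ with the following property. Let an instance $\mathcal I$ list chains of tasks with positive rational lengths and processors with positive rational speeds. Algorithm ``Few-Moves'', run with a suitably rescaled $\eps$, computes a non-preemptive schedule of makespan at most $(1+\eps)T_{opt}$ in deterministic time $f(\eps)\,|\mathcal I|^{O(1)}$. In this schedule all chains are $\gamma T_{opt}$-buffered.}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:grid}, MIP is feasible once $T$ reaches the optimal makespan for the rounded speeds. So the algorithm stops with $T\le(1+\eps)^2T_{opt}$. After step 4 the total load on class $k$ is at most $m_k$, so step 5 succeeds. Step 6 adds at most $2\eps T$. The makespan is at most $(1+(C_0+2)\eps)T\le2T$, and all chains are $gT$-buffered, where $T\ge T_{opt}/2$.

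For the running time we may assume $n\ge2$. Running everything on a fastest processor takes time at most $n\max_cL_c$, so $O_\eps(\log n)$ values of $T$ are tried.

For each $T$, plans use only speeds at least $\zeta\eps/(3n)$, hence only $O_\eps(\log n)$ classes. A plan has at most $3/g$ blocks. The length of a block lies between $\zeta L_c$ and $L_c$. So once its class is chosen, there are $O_\eps(1)$ possibilities for its window and weight. Each chain therefore has at most $(O_\eps(\log n))^{3/g}=O_\eps(n)$ candidate load vectors. A candidate prescribes an interval of permitted lengths for each block. Dynamic programming over the prefixes of the chain decides whether the chain can be cut accordingly, and finds the cuts. Thus all the sets $\mathcal P_c$ can be listed in time $O_\eps(|\mathcal I|^{O(1)})$.

If $L_c>a$, every block has duration at least $\zeta a$ and speed at least $\zeta a/3$. The load vectors of all such chains then come from one set of constant size, so MIP has a constant number of integer variables. By Lenstra's theorem \cite{L83}, a mixed integer program with $p$ integer variables can be solved in time bounded by a function of $p$ times a fixed polynomial of its size. The remaining steps take polynomial time.
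\end{proof}

\section{Conclusions and Future work}

We examined the scheduling of chains of tasks on processors of arbitrary speeds. We showed that a nearly optimal schedule needs only a bounded number of moves per chain, and that it can leave a constant fraction of the makespan for each move. Based on this we presented the algorithm ``Few-Moves'', an efficient approximation scheme for $Q|\mathit{chains}|C_{\max}$. Unless P${}={}$NP, no scheme can also be polynomial in $1/\eps$ \cite{GJ78}.

Our constants come from nested averaging arguments and are far too large for practical use. It would be interesting to know whether a number of moves polynomial in $1/\eps$ is enough. We also leave open whether the scheme extends to dependencies that form trees, and whether it can respect an energy budget, which would address the trade-off between makespan and energy raised in \cite{CGS08}.

\end{document}
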